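# On Big-M-Free Algorithms for Sufficient LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye's homogeneous algorithm solves a monotone linear complementarity problem (LCP), or certifies infeasibility, without a regularity assumption or a "big-M" constant. We obtain these guarantees, in one phase, for every $P_*(\kappa)$ matrix, given $\kappa$. For nonmonotone matrices the certificate comes from a companion run. With $K=1+4\kappa$ and rational data of length $L$, an exact solution or certificate is found with $O(\min\{\sqrt n\,K^{2/3},\,n\sqrt K\}\log(2K)\,(L+\log K))$ linear systems. This improves the bound of Ma, Végh and Vladu when $K$ grows and $\log K=o(n^{1/8})$. We also give a homogeneous model for this class, with the weaker rate of $O(K^{3/2}\sqrt n)$ iterations per digit.

**Key words:** Linear complementarity problem, sufficient matrix, infeasible-starting algorithm, homogeneous model.

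## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, we study

$$LCP(M,q):\qquad s=Mx+q,\quad (x,s)\ge0,\quad x^Ts=0 .$$

The problem is feasible if the first two conditions are consistent. By Farkas' lemma, it is infeasible exactly when there is a *certificate* $v$ with

$$v\ge0,\qquad M^Tv\le0,\qquad q^Tv=-1 .$$

A solution is *maximal* if it is positive in every component that is positive in some solution. An *$\epsilon$-solution* is a pair $(x,s)\ge0$ with $\|s-Mx-q\|_1\le\epsilon$ and $x^Ts\le\epsilon$. An *$\epsilon$-certificate* is a vector $v\ge0$ with $q^Tv=-1$ and $\|(M^Tv)^+\|\le\epsilon$.

Products $x\circ s$ and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $t^\pm=\max\{\pm t,0\}$.

Put $K=1+4\kappa$ with $\kappa\ge0$. The class $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [4] consists of the matrices satisfying

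$$\sum_i\big(d_i(Md)_i\big)^-\le K\sum_i\big(d_i(Md)_i\big)^+\qquad\text{for all }d .\tag{1}$$

The case $K=1$ is the monotone one. The union of these classes is the class of sufficient matrices [9], for which every feasible LCP has a solution [2].

For monotone $M$, Ye [10] gave an $O(\sqrt nL)$-iteration algorithm that needs no regularity assumption and no big-M, and that certifies infeasibility. His main theorem has four cases, two of which call for a second phase. His one-phase variant assumes a bound on a solution or certificate. Andersen and Ye [1] removed these drawbacks with a nonlinear model, again for monotone problems. Yoshise [11] constructed a homogeneous model for $P_0$ and $P_*$ problems, but we know of no polynomial bound for it in the nonmonotone case.

For $P_*(\kappa)$ matrices, the classical bound is $O(K\sqrt nL)$ with an artificial problem containing a large constant [4]. The infeasible-starting method of Potra and Sheng [7] takes $O(K^2nL)$ iterations. The best bound we know is that of Ma, Végh and Vladu [6], who use

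$$O\big(\min\{\sqrt n\,K,\ n^{9/8}\sqrt K\}\,(L+\log K)\big)$$

linear systems together with some auxiliary linear programs.

Our main result, Theorem 4 with Corollary 5, is an algorithm for $M\in P_*(\kappa)$ with the following properties.

- It solves $O(\min\{\sqrt n\,K^{2/3},\,n\sqrt K\}\log(2K)\,(L+\log K))$ linear systems. Up to a constant, this is below the bound of [6] by a factor of at least $\min\{K^{1/3},n^{1/8}\}/\log(2K)$.
- It starts at $x=e$. It is given neither $L$ nor a bound on a solution, and it needs no interior point or strict complementarity.
- On every feasible problem it drives infeasibility and complementarity to zero together, and its limit points are maximal solutions.
- On every infeasible problem it yields a certificate. For nonmonotone $M$, this comes from a concurrent run on a skew-symmetric problem.

The algorithm takes $\kappa$ as input; for rational data, doubling removes this requirement. All counts refer to exact arithmetic. For $\kappa=0$ we recover $O(\sqrt nL)$ and do not improve it. The bound is not polynomial in $L$ when $\kappa$ is exponentially large.

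## 2 A bounded LCP model

For a vector $u>0$, consider the artificial problem of [4]:

$$(BLCP)\qquad \begin{pmatrix}s\\ w\end{pmatrix}=\begin{pmatrix}M&I\\-I&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}+\begin{pmatrix}q\\ u\end{pmatrix},\quad (x,y,s,w)\ge0,\quad x^Ts+y^Tw=0 .$$

Usually $u$ is chosen huge in advance. We start with $u=2e$ and enlarge it only when the iterates prove it too small. Updating an artificial bound in this way goes back to Kojima, Mizuno and Yoshise [5], who treated linear programs and monotone LCPs.

We will use one consequence of (1) repeatedly. If $a,c\ge0$, then

$$d\circ Md\le a-c\quad\Longrightarrow\quad e^Tc\le K\,e^Ta .\tag{2}$$

Indeed, (1) says that $\sum_i\varphi(d_i(Md)_i)\ge0$ for $\varphi(t)=\max\{Kt,t\}$, and $t\le a_i-c_i$ gives $\varphi(t)\le Ka_i-c_i$.

**Theorem 1.** *Let $M\in P_*(\kappa)$, and let $(x,y,s,w)$ be feasible for (BLCP).*

i. *The matrix of (BLCP) belongs to $P_*(\kappa)$.*

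ii. *Every solution $(x^*,s^*)$ of $LCP(M,q)$ satisfies $x^Ts^*+s^Tx^*\le K(x^Ts+y^Tx^*)$.*

iii. *If some solution has $2x^*\le u$, then $u^Ty\le2K(x^Ts+y^Tw)$.*

iv. *Every certificate $v$ satisfies $v^Ty\ge1$.*

**Proof.** For a vector $(d,g)$, the two products belonging to index $i$ are $d_i(Md)_i+d_ig_i$ and $-d_ig_i$. Since $\varphi$ is subadditive, (i) follows.

For $d=x-x^*$ we have

$$d_i(Md)_i=x_is_i-x_is_i^*-x_i^*s_i+(x_i^*-x_i)y_i .$$

Dropping $-x_iy_i$ and applying (2) gives (ii). If $2x^*\le u$, then $(x_i^*-x_i)y_i\le w_iy_i-u_iy_i/2$, and (2) gives (iii). Finally, $0\le v^Ts\le-1+v^Ty$ gives (iv). □

## 3 A path-following step

Fix the constants

$$G=\min\{\sqrt{2n},K^{1/6}\},\qquad \beta=\frac1{500\,G\sqrt K},\qquad \delta=\frac{\beta}{\sqrt{2n}} .$$

The inverse of a scaled Newton matrix has norm $O(\sqrt K)$ at every scaling [4, 6]. Using that fact twice bounds its derivative with respect to the scaling by $O(K)$. Part (iv) of the next lemma replaces $K$ by $G\sqrt K$, and this is the source of our iteration bound. Part (i) is the known estimate. Part (ii) is close in spirit to the entrywise bounds on which [6] relies.

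**Lemma 2.** *Let $A\in R^{m\times m}$ satisfy (1) with a constant $H\ge1$ in place of $K$. Then $I+A$ is invertible, and $C=2(I+A)^{-1}-I$ satisfies, for all $\rho,\eta\in R^m$:*

i. $\|C\rho\|\le\sqrt H\,\|\rho\|$;

ii. $\|C(\eta\circ C\rho)\|\le30\sqrt H\,\|\eta\|_1\|\rho\|$;

iii. $\|C(\eta\circ C\rho)\|\le116\,H^{5/6}\|\eta\|_\infty\|\rho\|$;

iv. $\|C(\eta\circ C\rho)\|\le146\min\{\sqrt m,H^{1/6}\}\sqrt H\,\|\eta\|\,\|\rho\|$.

**Proof.** If $Aa=-a$, then (1) forces $a=0$, so $I+A$ is invertible. For any $p$, put $z=Cp$. Then $A(p+z)=p-z$, so (1) reads

$$\sum_i(z_i^2-p_i^2)^+\le H\sum_i(p_i^2-z_i^2)^+ .\tag{3}$$

Hence $\|z\|^2-\|p\|^2\le(H-1)\|p\|^2$, which is (i). Taking $p$ to be the $j$th unit vector in (3) also shows that $|C_{jj}|\le1$.

We next show that inputs which are small relative to the output can be ignored. Let $p=\rho+f$ and $z=Cp$, and put $E=\{i:|f_i|>|z_i|/4\}$. We claim that

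$$\|z\|\le5\sqrt H\,(\|\rho\|+\|f_E\|).\tag{4}$$

Let $S=\{i:|p_i|>|z_i|/2\}$. By (3), $\frac34\sum_{i\notin S}z_i^2\le H\|p_S\|^2$. Also $\|z_S\|^2\le4\|p_S\|^2$. Thus $\|z\|^2\le\frac{16}3H\|p_S\|^2$.

On $S\setminus E$ we have $|\rho_i|>|z_i|/4\ge|f_i|$, so $|p_i|\le2|\rho_i|$. Therefore $\|p_S\|\le2\|\rho\|+\|f_E\|$, and (4) follows.

From now on, write $d=C\rho$.

Proof of (ii): Let $f$ have the single nonzero entry $f_j=d_j/5$. Then $z_j=d_j(1+C_{jj}/5)$, so $E$ is empty. By (4) and (i), $\|Cf\|=\|z-d\|\le6\sqrt H\|\rho\|$. Thus $d_j$ times the $j$th column of $C$ has norm at most $30\sqrt H\|\rho\|$. Multiply by $|\eta_j|$ and sum over $j$.

Proof of (iii): Assume $\|\eta\|_\infty\le1$, and put $d'=C(\eta\circ d)$ and $h=H^{-1/3}/16$. Draw $t$ uniformly from $[h,2h]$ and take $f=t\,\eta\circ d$, so that $z=d+td'$. If $i\in E$, then

$$|d_i+td_i'|<8h|d_i|\le|d_i|/2 .$$

This forces $|d_i'|>|d_i|/(4h)$. It then confines $t$ to an interval of length $16h|d_i|/|d_i'|<64h^2$. So each index lies in $E$ with probability at most $64h$.

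Since $f_i^2\le4h^2d_i^2$, some value of $t$ has

$$\|f_E\|^2\le256h^3\|d\|^2\le\|\rho\|^2/16 .$$

For this $t$, (4) gives $h\|d'\|\le\|z\|+\|d\|\le7.25\sqrt H\|\rho\|$, which is (iii).

Proof of (iv): The bound with $\sqrt m$ follows from (ii). For the other bound, split $\eta$ into the entries larger than $H^{-1/6}\|\eta\|$ in modulus and the rest. The first part has $\ell_1$-norm at most $H^{1/6}\|\eta\|$. Apply (ii) to it, and (iii) to the second part. □

Now consider any $LCP(N,p)$ of order $m\le2n$ with $N\in P_*(\kappa)$. Call a positive feasible pair $(x,s)$ *$\mu$-centered* if $\|x\circ s/\mu-e\|\le\beta$.

A *step* from such a pair to the target $\mu^+=(1+\delta)^{\pm1}\mu$ consists of $\ell=1+\lceil\frac12\log_2K\rceil$ linear systems. Starting with $x^{(0)}=x$, solve for $j=0,\dots,\ell-1$

$$\Delta s=N\Delta x,\qquad s\circ\Delta x+x^{(j)}\circ\Delta s=\mu^+e-x\circ s,\tag{5}$$

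and set $x^{(j+1)}=x+\Delta x$. The step returns $(x+\Delta x,s+\Delta s)$ from the last system.

The first system is Newton's. The later ones change the coefficients but keep the same right-hand side, which is small.

**Theorem 3.** *A step is well defined and returns a $\mu^+$-centered pair. It changes each component of $(x,s)$ by a relative amount of at most $1/50$.*

**Proof.** Use the relative variables $a=\Delta x/x$ and $b=\Delta s/s$. Then $b=\hat Na$, where $\hat N=\mathrm{diag}(s)^{-1}N\,\mathrm{diag}(x)$. Put $r=\mu^+e/(x\circ s)-e$, so that

$$\|r\|\le(\delta\sqrt m+\beta)/(1-\beta)\le3\beta .$$

For $\|\theta\|\le1/50$, let $a(\theta)$ and $b(\theta)=\hat Na(\theta)$ solve

$$a+(e+\theta)\circ b=r .$$

In this notation, (5) is the iteration $\theta^{j+1}=a(\theta^j)$ with $\theta^0=0$.

Let $A=\mathrm{diag}(e+\theta)\hat N$. The products $a_i(Aa)_i$ equal the products $\Delta x_i(N\Delta x)_i$ multiplied by $(1+\theta_i)/(x_is_i)$. These multipliers lie within a factor 2 of one another, so Lemma 2 applies with $H=2K$.

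With $\rho=r/2$ we get $a=\rho+C\rho$ and $(e+\theta)\circ b=\rho-C\rho$. Hence

$$\|a(\theta)\|,\ \|b(\theta)\|\le2\sqrt K\|r\|\le6\sqrt K\beta\le1/50 .\tag{6}$$

In particular, $a(\cdot)$ maps the ball $\|\theta\|\le1/50$ into itself.

The derivative of $a(\cdot)$ in a direction $\eta$ is

$$a'=-\tfrac12(I+C)\big(\tilde\eta\circ(\rho-C\rho)\big),\qquad \tilde\eta=\eta/(e+\theta).$$

By parts (i) and (iv) of Lemma 2,

$$\|a'\|\le\tfrac12(2+1+146)\min\{\sqrt m,H^{1/6}\}\sqrt H\,\|\tilde\eta\|\|\rho\|\le62\,G\sqrt K\,\|r\|\|\eta\|\le\tfrac12\|\eta\| .$$

So the iteration is a contraction, and

$$\|\theta^\ell-\theta^{\ell-1}\|\le2^{1-\ell}\cdot6\sqrt K\beta\le6\beta .$$

The returned pair $(x^+,s^+)$ is positive by (6). It satisfies

$$x^+\circ s^+-\mu^+e=x\circ s\circ(\theta^\ell-\theta^{\ell-1})\circ b(\theta^{\ell-1}).$$

The right-hand side has norm at most $2\mu^+\cdot6\beta/50\le\beta\mu^+$. □

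## 4 The interior-point algorithm

Start with

$$x=w=e,\quad u=2e,\quad \mu=\mu_0=1+\|Me+q\|/\beta,\quad y=\mu e,\quad s=Me+q+y .$$

This point is $\mu$-centered for (BLCP). Set $\Gamma=\Gamma_0=8Kn$, and repeat the following.

- **Reduction.** If $u^Ty\le\Gamma\mu$, take one step for (BLCP) with target $\mu/(1+\delta)$.
- **Expansion.** Otherwise freeze $y$. Take steps for $LCP(M,q+y)$ with targets $(1+\delta)\mu$ until $\mu$ has grown by a factor of at least $2\Gamma^2$. Then set $w=\mu e/y$ and $u=x+w$, and replace $\Gamma$ by $\Gamma^2$.

By Theorems 1(i) and 3, both operations end at a $\mu$-centered point of the current (BLCP). Each linear system reduces to one whose matrix is $M$ plus a positive diagonal matrix.

For $0<\epsilon\le1$ and $R\ge1$, put

$$\sigma=\min\{\sqrt n\,K^{2/3},\ n\sqrt K\},\qquad \Lambda=\log\frac{KnR\,(2+\|M\|+\|q\|)}{\epsilon}.$$

Note that $1/\delta=O(\sigma)$.

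**Theorem 4.** *Let $M\in P_*(\kappa)$.*

A. *Suppose $LCP(M,q)$ is feasible. Let $(x^*,s^*)$ be any solution, and let $R=\max\{1,\|x^*\|_\infty\}$. Then there are finitely many expansions, and $\mu\to0$. The iterates are bounded, and every limit point of $(x,s)$ is a maximal solution. An $\epsilon$-solution is reached within $O(\sigma\Lambda)$ steps.*

B. *Suppose $LCP(M,q)$ is infeasible. Let $v$ be any certificate, and let $R=\max\{1,\|v\|_\infty\}$. Then $\mu\ge1/(\Gamma_0R)$ throughout, and there are infinitely many expansions.*

  a) *If $M$ is monotone, then within $O(\sigma\Lambda)$ steps an expansion begins at which $x/(-q^Tx)$ is an $\epsilon$-certificate.*

  b) *In general, an $\epsilon$-certificate is obtained within $O(\sqrt n\,\Lambda)$ steps of the algorithm applied, with $K=1$, to*

$$\bar M=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad\bar q=\begin{pmatrix}q\\0\end{pmatrix}.\tag{7}$$

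Three comments are in order. First, the four cases of [10] have become two, and problems without a feasible interior need no separate treatment. Second, $R$ appears only in the analysis. Third, for nonmonotone $M$ we alternate the steps of the two runs, so neither waits for the other to finish.

**Proof.** We first examine one expansion, using primes for the values at its end. Suppose that $u^Ty\le2\Gamma\mu$ at its start. We have $2\Gamma^2\le\mu'/\mu\le\Gamma^3$. Since $y_i\le2\Gamma\mu/u_i$,

$$u'\ge w'=\mu'e/y\ge\Gamma u .$$

Both $(x,s)$ and $(x',s')$ are feasible for $LCP(M,q+y)$. Applying (2) to $d=x'-x$ gives

$$s^Tx'\le K\big(x^Ts+(x')^Ts'\big)\le2Kn\mu' .$$

As $s_i\ge(1-\beta)\mu/x_i$, it follows that $x'\le3Kn(\mu'/\mu)\,x$. Since $x\le u$,

$$(u')^Ty=(x')^Ty+n\mu'\le6Kn\Gamma\mu'+n\mu'\le\Gamma^2\mu' .$$

Thus an expansion is always followed by a reduction. The first operation is also a reduction, and a reduction multiplies $u^Ty/\mu$ by at most $1.02(1+\delta)<2$. By induction, our supposition holds at every expansion.

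The earlier values of $\Gamma$ have product $\Gamma/\Gamma_0$. So, between operations,

$$U:=\min_iu_i\ge2\Gamma/\Gamma_0,\tag{8}$$

and all expansions so far have together multiplied $\mu$ by at most $\Gamma^3$. Counting upward and downward steps separately, the number of steps taken so far is at most

$$\frac{\log(\mu_0/\mu)+6\log\Gamma}{\log(1+\delta)} .\tag{9}$$

Proof of (A): If $\Gamma\ge\Gamma_0R$, then $u\ge2x^*$ by (8). Theorem 1(iii) then gives $u^Ty\le5Kn\mu<\Gamma\mu$, and no further expansion occurs. Hence $\Gamma\le\bar\Gamma:=(\Gamma_0R)^2$ throughout, and $\mu\to0$.

Whenever a reduction begins, $\|y\|_1\le\bar\Gamma\mu$ and $x^Ts\le2n\mu$. The pair $(x,s)$ is then an $\epsilon$-solution as soon as $\mu\le\epsilon/\bar\Gamma$. By (9), this takes $O(\sigma\Lambda)$ steps.

After the last expansion, $u$ is fixed, $x\le u$, and $y=O(\mu)$. So the iterates are bounded and their limit points are solutions.

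For any fixed solution $(\bar x,\bar s)$, Theorem 1(ii) gives $x^T\bar s+s^T\bar x\le c\mu$, with $c$ independent of the iterate. Since $x_is_i\ge\mu/2$, we obtain $x\ge\bar x/(2c)$ and $s\ge\bar s/(2c)$. Thus every limit point is maximal.

Proof of (B): By Theorem 1(iv), $u^Ty\ge U/R$. In view of (8), a reduction can begin only when $\mu\ge2/(\Gamma_0R)$. This proves the lower bound on $\mu$, and therefore there are infinitely many expansions. By (9), the expansion with parameter $\Gamma$ begins within $O(\sigma\log(\mu_0R\,\Gamma))$ steps.

Proof of (B.a): When an expansion begins, $u^Ty>8n\mu$. Hence

$$x^T(Mx+q)=x^Ts+y^Tw-u^Ty\le-u^Ty/2 .$$

Put $\omega=-q^Tx$ and $\hat v=x/\omega$. Then $\omega\ge x^TMx+u^Ty/2$. Since $M$ is monotone, this gives

$$\omega\ge\frac U{2R},\qquad\frac{\|y\|}\omega\le\frac2U,\qquad\hat v^TM\hat v\le\frac1\omega .$$

Monotonicity also gives $\|(M+M^T)\hat v\|^2\le4\|M\|\,\hat v^TM\hat v$. Moreover, $s\ge0$ gives $-M\hat v\le(q+y)/\omega$. Writing $M^T\hat v=(M+M^T)\hat v-M\hat v$, we find

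$$\|(M^T\hat v)^+\|\le\sqrt{\frac{8\|M\|R}U}+\frac{2+2R\|q\|}U .$$

By (8), this is at most $\epsilon$ once $\log\Gamma$ exceeds a constant multiple of $\Lambda$. Each expansion only doubles $\log\Gamma$, so the first such expansion begins within $O(\sigma\Lambda)$ steps.

Proof of (B.b): The matrix $\bar M$ is skew-symmetric, $\|\bar M\|=\|M\|$, and $(v,0)$ is a certificate for $LCP(\bar M,\bar q)$. So (B.a) applies and gives an $\epsilon$-certificate $(\hat v,\hat z)$. Since $\bar M^T(\hat v,\hat z)=(-M\hat z,M^T\hat v)$, the vector $\hat v$ is an $\epsilon$-certificate for $LCP(M,q)$. □

**Corollary 5.** *Let $M\in P_*(\kappa)$, and let $(M,q)$ be rational with binary length $L$. An exact solution or an exact certificate can be computed with*

$$O\big(\min\{\sqrt n\,K^{2/3},\,n\sqrt K\}\,\log(2K)\,(L+\log K)\big)$$

*linear systems, plus rounding in $O(n^3\log(2K))$ arithmetic operations. It is not necessary to know $\kappa$.*

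**Proof.** We use two standard facts [8]. Vertices of polyhedra formed from the data have entries with a common denominator, and numerators, bounded by $2^{O(L)}$. Also, from any point of such a polyhedron one can reach a vertex in $O(n^3)$ operations without increasing a given linear function that is bounded below on it.

The first fact provides a solution or certificate with $R=2^{O(L)}$.

Given an $\epsilon$-solution from the algorithm, consider on $\{(x,s,y)\ge0:s=Mx+q+y\}$ the linear function that sums $e^Ty$ and, for each $i$, the currently smaller of $x_i,s_i$. Its current value is at most $\epsilon+\sqrt{n\epsilon}$. For a suitable $\epsilon=2^{-O(L)}$, the vertex reached has value zero, and so it is a solution.

An $\epsilon$-certificate is rounded in the same way, using $e^Tp$ on $\{(v,p)\ge0:M^Tv\le p,\ q^Tv=-1\}$.

If $\kappa$ is unknown, try $K=1,2,4,\dots$. Abandon a trial when it exceeds its step bound, meets a singular system, or loses centrality. Both kinds of output can be checked exactly, and the costs of the trials grow geometrically. □

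## 5 A homogeneous LCP model

The algorithm above changes its artificial bounds from time to time. We now show that one fixed model with a scalar homogenizing variable $\tau$ also works for all of $P_*(\kappa)$, at the price of a higher power of $K$. Consider

$$(HLCP)\qquad Mx+\tau q=\mu\,(e/x-x),\qquad x>0,\quad\tau,\mu>0 .$$

The term $\mu x$ is the regularization used by Zhao and Li [12] for $P_*$ problems. Cummins, Santamaria and O'Donoghue [3] add it to a monotone homogeneous embedding. In contrast to [1, 3, 10], our model has no equation for $\tau$. Instead, $\tau$ is lowered whenever $x$ is too long.

Define

$$r=(Mx+\tau q)/\mu-e/x+x,\qquad W=I+\mathrm{diag}(x)^{-2},\qquad\|r\|_x=\|W^{-1/2}r\| .$$

In this section we reset the constants to

$$\beta=\frac1{4K},\qquad\delta=\frac1{12K^{3/2}\sqrt n},\qquad\lambda=\frac1{1+\delta}.$$

Start from $x=e$, $\tau=1$ and $\mu_0=1+4K(\|Me\|+\|q\|)$. An iteration has two parts.

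1. If $\|x\|^2\le5Kn$, replace $\mu$ by $\lambda\mu$. Otherwise *rescale*, that is, replace $(x,\tau)$ by $\lambda(x,\tau)$.
2. At the resulting point, solve $(M+\mu W)d=-\mu r$ and replace $x$ by $x+d$.

**Theorem 6.** *Let $M\in P_*(\kappa)$. The iterates $x$ are positive and bounded, and $\mu\le\lambda^{k/2}\mu_0$ after $k$ iterations.*

i. *If $(x^*,s^*)$ is a solution, then $\tau\ge\min\{1,\sqrt n/(2\|x^*\|)\}$. Every limit point of $x/\tau$ gives a maximal solution. An $\epsilon$-solution is obtained in $O(K^{3/2}\sqrt n\,\Lambda)$ iterations, with $R$ as in Theorem 4(A).*

ii. *If $v$ is a certificate, then $\tau=O(\mu)$ and there are infinitely many rescalings. If $M$ is also monotone, the vectors $x/(-q^Tx)$ at the start of the rescalings have norm at most $\frac52\|v\|$, and their limit points are certificates.*

For nonmonotone $M$, part (ii) can again be applied to (7).

**Proof.** We show that $\|r\|_x\le\beta$ at all iterates. This holds initially.

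Lowering $\mu$ replaces $r$ by $(1+\delta)r+\delta(e/x-x)$. In that case $\|e/x-x\|_x^2\le n+\|x\|^2\le6Kn$.

Rescaling to $x'=\lambda x$ replaces $r$ by $\lambda r+(\lambda^2-1)e/x'$. In that case $\|r\|_{x'}\le\|r\|_x$ and $\|e/x'\|_{x'}\le\sqrt n$.

Either way, the new residual has norm at most $2\beta$.

Lemma 2(i), applied to $W^{-1/2}MW^{-1/2}/\mu$, now gives

$$\|d/x\|\le\|W^{1/2}d\|\le2\beta\sqrt K\le1/2 .$$

The residual after the Newton step has entries $-d_i^2/(x_i^2(x_i+d_i))$. Its norm at $x+d$ is at most $\|d/x\|^2\le4K\beta^2=\beta$, as required.

Since $|r_i|\le\beta(x_i+1/x_i)$, we can write

$$Mx+\tau q=s-y,\qquad x_is_i/\mu\in[\tfrac34,\tfrac54],\qquad y_i/(\mu x_i)\in[\tfrac34,\tfrac54].$$

Consequently,

$$x_i(Mx)_i\le\mu\big(\tfrac54+\tfrac23(\tau q_i/\mu)^2-\tfrac38x_i^2\big),$$

and (2) yields

$$\|x\|^2\le K\big(4n+2(\tau\|q\|/\mu)^2\big).\tag{10}$$

So a rescaling requires $\tau\|q\|/\mu>1/2$, whereas this ratio starts below $1/4$. Hence rescalings never outnumber reductions of $\mu$, which proves the rate.

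Proof of (i): Take $d=x-\tau x^*$, so that $Md=s-y-\tau s^*$. Using

$$(\tau x_i^*-x_i)y_i\le\mu\big(\tfrac58(\tau x_i^*)^2-\tfrac38x_i^2\big)$$

in (2), we get

$$\tfrac38\|x\|^2+\frac\tau\mu\,(x^Ts^*+s^Tx^*)\le K\big(\tfrac54n+\tfrac58\tau^2\|x^*\|^2\big).$$

Thus $x$ is bounded, and no rescaling occurs once $\tau\|x^*\|\le\sqrt n$. This gives the lower bound on $\tau$.

The pair $(x,s)/\tau$ has infeasibility $y/\tau$ and complementarity gap at most $5n\mu/(4\tau^2)$. The iteration bound follows from the rate for $\mu$. Maximality follows from the last display as in Theorem 4(A).

Proof of (ii): Multiplying $Mx+\tau q=s-y$ by $v$ gives

$$\tau\le v^Ty\le\tfrac54\mu\|v\|\|x\| .$$

The ratio $\tau/\mu$ increases only from iterates with $\|x\|^2\le5Kn$, so it stays bounded. Then $x$ is bounded by (10). Also $\tau\to0$, which requires infinitely many rescalings.

At the start of a rescaling, $\|x\|^2>5n$. Therefore

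$$x^TMx+\tau q^Tx=x^Ts-x^Ty\le-\mu\|x\|^2/2 .$$

If $M$ is monotone, then

$$\omega:=-q^Tx\ge\frac{\mu\|x\|^2}{2\tau}\ge\frac{2\|x\|}{5\|v\|}.$$

So $\hat v=x/\omega$ has the stated norm, and $\omega$ is bounded away from zero.

Furthermore, $\hat v^TM\hat v\le\tau/\omega\to0$ and $M\hat v\ge-(\tau q+y)/\omega\to0$. Any limit point $\bar v$ therefore satisfies $(M+M^T)\bar v=0$ and $M\bar v\ge0$. Hence $M^T\bar v\le0$, and $\bar v$ is a certificate. □
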